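# Instance-Wise Limits of Context-Based Dynamic Pricing with Online Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online clustering prices $n$ products over $T$ periods by pooling the data of products with similar demand. Miao, Chen, Chao, Liu and Zhang (2022) obtained regret $\tilde O(\sqrt{mT})$ for $m$ well-separated clusters and a long horizon. We determine how much can be achieved on an arbitrary catalogue, with no separation assumption. Our benchmark is an ideal offline clustering: a seller who is given all the demand functions but not their assignment to products. If this seller loses about $K$ per product, we show that the best possible online guarantee is, up to logarithmic factors,
$$nK+\min\Big\{\sqrt{mT},\;K^{\frac{d+2}{d+5}}\,T^{\frac{d+3}{d+5}}\Big\},$$
where $d$ is the number of covariates. We prove the lower bound for models with uninformative prices, including linear demand. One policy attains the bound for generalized linear demand without knowing $m$ or $K$. Consequently, in these models online clustering matches offline clustering on every catalogue precisely when sales are low, namely when each product has $\tilde O(n^{2/(d+3)})$ views.

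## 1. Introduction

Online retailers price large catalogues in which many products are seldom viewed. Such products must borrow information from one another, and there are two ways to arrange this. An *offline* method extracts a list of demand functions from historical data and then learns which one each product follows (Cheung et al. 2017). An *online* method starts with no list and forms clusters while it sells.

Miao et al. (2022) gave a regret guarantee for the online approach. Suppose the $n$ products have equal traffic and form $m$ clusters whose parameters are at least $\gamma$ apart. In fixed dimension, their Clustered Semi-Myopic Pricing (CSMP) policy has regret $\tilde O(n^2/\gamma^4+\sqrt{mT})$, where the dependence on $\gamma$ is read from their proof. They also argue that the term $\sqrt{mT}$ is unavoidable.

This leaves open how much is lost by clustering online rather than offline. The pair $(m,\gamma)$ does not answer the question. Consider products that share one price sensitivity but have different intercepts. Here $m=n$, so the bound above is no better than pricing each product separately. Yet a seller holding the list of demand functions loses only $O(\log^2T)$ per product. We ask whether an online policy can discover and exploit every structure that would help this seller.

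### 1.1. Contributions of this paper

Let $V$ be the optimal regret of a seller who knows the list of demand functions, and let $K=1+V/n$. Define
$$\Phi(m,K):=nK+\min\Big\{\sqrt{mT},\;K^{\frac{d+2}{d+5}}T^{\frac{d+3}{d+5}}\Big\}.\tag{1}$$

Our first result is a lower bound (Theorem 1). For every $m\ge2$ and every $1\le K\le\sqrt{T/n}$, we construct catalogues with at most $m$ clusters and $V=\tilde O(nK)$ that force regret $\Omega(\Phi(m,K))$ on any online policy. Without covariates, for example, the informed seller can lose $\tilde O(n)$ while an online policy loses $\Omega(\min\{T^{3/5},\sqrt{nT}\})$.

Our second result shows that there are no worse catalogues (Theorem 2). A single policy has regret $\tilde O(\Phi(m,K))$ on every instance. It needs no gap, no prior and no description of the structure that it exploits.

Together these results determine the optimal competitive ratio of online against offline clustering up to logarithmic factors (Corollary 1). The ratio is polylogarithmic up to $T=n^{(d+5)/(d+3)}$ and grows polynomially afterwards. To our knowledge, neither this rate nor this threshold has appeared before.

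### 1.2. Literature review

**Related literature in dynamic pricing.** The $\sqrt T$ barrier for one product comes from uninformative prices, at which different demand curves cross (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014; see also Harrison et al. 2012). Our Lemma 2 is the Broder–Rusmevichientong argument combined with Assouad's method. What is new in the lower bound is the arrangement of many hard curves into a list that is easy to use once it is known. Minimax rates with covariates are studied by Ban and Keskin (2021), Zhao et al. (2024) and Chai et al. (2024). Dai et al. (2026) give instance-wise results for pricing with menus under a single value distribution.

**Related literature in pricing with shared structure.** Miao et al. (2022) is the closest work and the source of our model. Bastani et al. (2022) learn a Gaussian prior across products and compete with Thompson sampling under that prior. Javanmard et al. (2024) adapt to the distance of the parameters from a common center in a credit-market model. Gentile et al. (2014) and Pal et al. (2023) study clustered bandits. Each of these papers specifies the kind of structure in advance. Our comparator is the optimal policy for an arbitrary list.

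**Related literature in instance-wise analysis.** Comparison with an oracle that knows the parameters up to a permutation goes back to compound decision theory (Hannan and Robbins 1955). Simchowitz et al. (2017) prove bandit lower bounds in this setting by swapping two arms and truncating the experiment. Our Lemma 5 adapts that idea to pricing. Our audits examine many products coarsely and a few precisely, which is Levin's work investment strategy (see Goldreich 2017).

### 1.3. Organization of the paper

Section 2 states the model and the benchmark. Section 3 describes the policy and gives both bounds, and Section 4 concludes. Complete proofs are in the E-Companion.

## 2. Problem Formulation

A retailer sells $n$ products over a known horizon $T$, where $2\le n\le T$. Product $i$ has an unknown parameter $\theta_i=(\alpha_i,\beta_i)$ in a known compact set $\Theta\subset\mathbb R^{d+2}$, with $d\ge0$. Period $t$ proceeds as follows.

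1. The retailer sees covariates $x_{i,t}=(1,z_{i,t})\in\mathbb R^{d+1}$ and posts a price $p_{i,t}\in[\underline p,\overline p]$ for each $i$, where $0<\underline p<\overline p$.
2. A customer views a product $i_t$, drawn independently and uniformly. We write $x_t=x_{i_t,t}$, $p_t=p_{i_t,t}$ and $u_t=(x_t,p_t)$.
3. The retailer observes $i_t$ and a purchase indicator $y_t\in\{0,1\}$ with mean $\mu(\theta_{i_t}'u_t)$, where $\mu$ is a known link function.

**Loss and regret.** Let $p_\theta(x)$ maximize the expected revenue $p\,\mu(\alpha'x+\beta p)$. The *loss* of a period is the expected revenue at $p_{\theta_{i_t}}(x_t)$ minus that at $p_t$. The regret $R^\pi(\boldsymbol\theta)$ of a policy $\pi$ on the instance $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is its expected total loss. Let $m(\boldsymbol\theta)$ be the number of distinct $\theta_i$. We impose no gap between them.

**The offline benchmark.** Let $\boldsymbol\theta_\nu$ be the instance relabeled by a permutation $\nu$, and set
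$$V(\boldsymbol\theta):=\inf_\pi\frac1{n!}\sum_\nu R^\pi(\boldsymbol\theta_\nu),\qquad K(\boldsymbol\theta):=1+\frac{V(\boldsymbol\theta)}{n}.$$
The policy in this infimum may depend on $\boldsymbol\theta$. It therefore knows every demand function and its multiplicity.

**Remark 1.** The benchmark is an instance-wise lower bound. Every policy has regret at least $V(\boldsymbol\theta)$ on some relabeling of $\boldsymbol\theta$. A policy that treats labels symmetrically, as CSMP does, has at least this regret on $\boldsymbol\theta$ itself.

**What a pricing rule reveals.** For $b\in\Theta$ let $\Sigma_b=\mathbb E[uu']$ with $u=(x,p_b(x))$. Define
$$\|v\|_b:=\|\Sigma_b^{1/2}v\|,\qquad \sigma(b):=\min_{\|v\|=1}\|v\|_b,$$
where $\|\cdot\|$ is the Euclidean norm. Sales under the rule $p_b$ reveal a parameter in the seminorm $\|\cdot\|_b$. When $\sigma(b)=0$, one direction is invisible.

## 3. Pricing Policy and Main Results

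### 3.1. Description of the pricing policy

Observing a product at a nearly optimal price is cheap, whereas varying its price is expensive. Our policy, *Pool-and-Audit Pricing* (PAP), therefore pools the products that sell alike at their current price. It then varies the prices of a random sample to check whether a pool is homogeneous.

**Two experiments.** Let $\ell=\lceil C_0\log T\rceil$ for a sufficiently large constant $C_0$. An experiment with precision $r$ uses the next $\lceil\ell/r^2\rceil$ views of a product $i$. It returns a minimizer $\hat\theta\in\Theta$ of $\sum_t(y_t-\mu(\theta'u_t))^2$ over those views.

- A *probe* charges $\underline p$ or $\overline p$ according to a fair coin. It is *accurate* if $\|\hat\theta-\theta_i\|\le r$.
- A *watch at $b$* charges $p_b(x_t)$. It is *accurate* if $\|\hat\theta-\theta_i\|_b\le r$.

**One epoch.** An epoch has a budget $\tau$ and outputs a parameter $b_i\in\Theta$ for each product. Let $\Theta_\epsilon$ be a maximal $\epsilon$-separated subset of $\Theta$. The algorithm maintains disjoint *groups* $G$ of products, each with a center $b_G$. One pass through Steps 1–4 is called *stage* $(s,\epsilon)$.

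---

**Algorithm 1: one epoch of PAP with budget $\tau$**

Place all products at level $s=1$. For $s=1,\frac12,\frac14,\dots$, while level $s$ is nonempty, do the following.

**Step 0. Initialization.** Probe each product at level $s$ with precision $s$. Make it a singleton group, with a center in $\Theta_s$ within distance $s$ of its estimate. Set $\epsilon=s$.

**Step 1. Retirement.** Let $a(G)=\min\{\epsilon^{-2},\,|G|\sigma(b_G)^{-2}\}$, with $1/0=\infty$. If
$$|G|\tau\epsilon^2\le\max\{|G|s^{-2},\,a(G)\},$$
output $b_i=b_G$ for all $i\in G$ and remove $G$.

**Step 2. Pooling.** Watch each remaining product at the center $b$ of its group with precision $\epsilon s$. Its *signature* consists of $b$ and the cube, in a fixed grid of side $\epsilon s$, that contains $\Sigma_b^{1/2}\hat\theta$. Products with the same signature form a *pool*.

**Step 3. Audit.** Let $\eta=\epsilon/2$. Call $G$ *transparent* if $a(G)<\epsilon^{-2}$. Watch every member of a remaining transparent group at $b_G$ with precision $\sigma(b_G)\eta$, and use that estimate in place of every probe of this member below. Then, for each pool with center $b$:

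- Draw a uniform member, the *anchor*, and probe it with precision $\eta$. Choose $b^+\in\Theta_\eta$ within $\eta$ of the estimate.
- For each $\delta\in\{\eta,2\eta,4\eta,\dots,s\}$, draw $\ell\delta^2/\eta^2$ members uniformly with replacement. Probe each distinct one with precision $\delta$.
- The pool *passes* if $\|b^+-b\|\le7\epsilon$ and, for each $\delta$, all estimates at scale $\delta$ are within $4\delta$ of $b^+$.

**Step 4. Update.** The passing pools become the new groups, with centers $b^+$. Members of the other pools are sent to level $s/2$. Halve $\epsilon$ and return to Step 1 if any group remains.

---

**Scheduling.** PAP runs epochs with $\tau=1,2,4,\dots$ until time $T$. An epoch consists of $\ell^3$ rounds of $8n\ell\tau$ periods each. Experiments on different products run in parallel, with at most one per product in a round. An experiment that does not finish in its round returns an arbitrary point of $\Theta$. Outside experiments, product $i$ is priced by $p_{b_i}$, where $b_i$ is the output of the previous epoch (arbitrary in the first epoch).

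This schedule is long enough. Every epoch that starts has $n\tau\le T$. A group survives Step 1 only if $\tau\epsilon^2s^2>1$, and a transparent group only if also $\tau\epsilon^2\sigma(b_G)^2>1$. Hence every experiment needs at most $4\ell\tau$ views. Moreover $s,\epsilon,\delta\ge\frac12\tau^{-1/2}$, so there are at most $\ell$ levels, $\ell$ stages per level and $\ell$ rounds per stage.

### 3.2. The lower bound and the theoretical performance of PAP

**Assumption A.**

1. On a compact interval containing all feasible values of $\theta'u$, the link $\mu$ is twice continuously differentiable, with $0<\mu<1$ and $\dot\mu>0$.
2. For all $\theta\in\Theta$ and all feasible $x$, the price $p_\theta(x)$ lies in $(\underline p,\overline p)$ and is Lipschitz in $\theta$, uniformly in $x$. The loss at price $p$ is at least a positive constant times $(p-p_\theta(x))^2$.
3. The covariates are i.i.d. from a known law, with $\|z\|\le1$ and $\mathbb E[xx']$ positive definite.

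The lower bound also requires that uninformative prices exist.

**Assumption B.** The set $\Theta$ contains an open ball on which $\sigma=0$.

When $\Theta$ has nonempty interior, Assumption B holds for linear demand with any $d$, because $p_\theta(x)=-\alpha'x/(2\beta)$ is linear in $x$. It also holds for every link when $d=0$. For a concrete model satisfying both assumptions, take $\mu(\xi)=\xi$, prices in $[0.5,1.5]$, and $\Theta$ the ball of radius $0.01$ around $(0.8,0,\dots,0,-0.4)$.

Below, $c$ and $C$ denote positive constants that depend only on $d$, $\mu$, $\Theta$, the price range, the covariate law and $C_0$. The notation $\tilde O$ hides such constants and powers of $\log T$.

**Theorem 1 (lower bound).** *Suppose Assumptions A and B hold. Let $2\le m\le n$ and $1\le K\le\sqrt{T/n}$. For every policy $\pi$ there is an instance $\boldsymbol\theta$ with*
$$m(\boldsymbol\theta)\le m,\qquad V(\boldsymbol\theta)\le CnK\log^2T,\qquad R^\pi(\boldsymbol\theta)\ge c\,\Phi(m,K).$$

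**Theorem 2 (matching upper bound).** *Under Assumption A, every $\boldsymbol\theta\in\Theta^n$ satisfies*
$$R^{\mathrm{PAP}}(\boldsymbol\theta)\le C\log^{11}T\cdot\Phi\big(m(\boldsymbol\theta),K(\boldsymbol\theta)\big).$$

Taking $m=n$ and $K=1$ in Theorem 1, and using $\Phi(m,K)\le K\Phi(n,1)$ in Theorem 2, gives the competitive ratio.

**Corollary 1.** *Let $\Gamma=1+\min\{\sqrt{T/n},\;T^{(d+3)/(d+5)}/n\}$. Under Assumptions A and B,*
$$\frac{c\,\Gamma}{\log^2T}\;\le\;\inf_\pi\sup_{\boldsymbol\theta}\frac{R^\pi(\boldsymbol\theta)}{n+V(\boldsymbol\theta)}\;\le\;C\,\Gamma\log^{11}T.$$

The exponents have a simple explanation. By spending $K$ on a probe, the informed seller locates a product's price sensitivity to within $K^{-1/2}$. By spending another $K$ on watches at prices that are $\epsilon$ from optimal, it locates the other $d+1$ coordinates to within $\epsilon K^{-1/2}$. It can thus recognize any of $M=K^{(d+2)/2}\epsilon^{-(d+1)}$ curves. If each curve hides a shift of size $\epsilon$ in its invisible direction, an online seller loses $\min\{M/\epsilon^2,\epsilon^2T\}$. Optimizing $\epsilon$ gives the last term of (1).

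For the upper bound, we show that a small value of $V$ forces this same geometry on the catalogue (Lemma 5). That geometry bounds both the number of products in failed audits and the number of groups.

**Remark 2 (Comparison with CSMP).** If distinct parameters are at least $\gamma$ apart, the informed seller can probe each product with precision $\gamma/3$. Thus $K(\boldsymbol\theta)=\tilde O(\gamma^{-2})$, and PAP has regret $\tilde O(n/\gamma^2+\sqrt{mT})$ without knowing $\gamma$. Miao et al. (2022) obtain a term linear in $n$ only when $\gamma$ is known.

**Remark 3 (The range of $K$).** Probing each product with precision $(n/T)^{1/4}$ and then committing shows that $K(\boldsymbol\theta)=\tilde O(\sqrt{T/n})$ on every instance. So Theorem 1 covers the whole range of $K$ up to logarithmic factors. Also, PAP never exceeds the rate $\tilde O(\sqrt{nT})$ of separate pricing.

**Remark 4 (Pooling without clusters).** Suppose all products share one $\beta$ and have arbitrary $\alpha_i$. Then $K(\boldsymbol\theta)=O(\log^2T)$, as shown in Section EC.2. At $T=n^{(d+5)/(d+3)}$, PAP has regret $\tilde O(n)$, although $\sqrt{mT}$ can be $n^{1+1/(d+3)}$. On individual instances, the leading term of the CSMP bound can therefore be beaten by a polynomial factor.

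**Remark 5 (Scope).** Miao et al. (2022) allow unequal traffic and non-stochastic covariates, and they do not assume quadratic growth of the loss. Our restrictions strengthen the lower bound but narrow the upper bound. We treat $d$ as fixed and have not optimized the logarithmic factors. PAP is designed to show that Theorem 1 is tight, and we have not tested it numerically.

## 4. Conclusion

We have determined, up to logarithmic factors, the cost of learning a catalogue's demand functions online instead of receiving them in advance. With $\tilde O(n^{2/(d+3)})$ views per product, one policy matches on every instance the best policy tailored to that instance's list. With polynomially more views, no policy can do so in a model with uninformative prices.

Natural next questions concern unequal traffic, adversarial covariates and growing dimension. It is also open whether the exponents in (1) can be improved for logistic demand with covariates, where Assumption B may fail.

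---

# E-Companion

## EC.1. Preliminaries

Assumption A and Taylor's theorem give
$$c\,(p-p_\theta(x))^2\le\text{loss at }p\le C\,(p-p_\theta(x))^2.\tag{2}$$
Since $u$ is bounded and $p_b$ is Lipschitz in $b$,
$$\|v\|_b\le C\|v\|,\qquad \big|\|v\|_b-\|v\|_\phi\big|\le C\|v\|\,\|b-\phi\|.\tag{3}$$
In particular, $\sigma$ is Lipschitz. Since $\mu$ is bounded away from $0$ and $1$,
$$\mathrm{KL}\big(\mathrm{Ber}(\mu(\theta'u))\,\big\|\,\mathrm{Ber}(\mu(\phi'u))\big)\le C\big((\theta-\phi)'u\big)^2.\tag{4}$$

Let $D(\theta,\phi)^2=\mathbb E(p_\theta(x)-p_\phi(x))^2$. Then
$$\|\theta-\phi\|\le C\big(D(\theta,\phi)+\|\theta-\phi\|_\theta\big).\tag{5}$$
To see this, write $v=\theta-\phi=(v_\alpha,v_\beta)$. At $p=p_\theta(x)$ and $\xi=\theta'(x,p)$, the first-order condition reads $\beta=-\mu(\xi)/(p\dot\mu(\xi))$. The right side is Lipschitz in $(\xi,p)$. Comparing with the same identity for $\phi$ gives
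$$|v_\beta|\le C\big(|v'(x,p_\theta(x))|+|p_\theta(x)-p_\phi(x)|\big).$$
Taking $L^2$ norms bounds $|v_\beta|$ by the right side of (5). Finally, $c\|v_\alpha\|\le(\mathbb E(v_\alpha'x)^2)^{1/2}\le\|v\|_\theta+\overline p|v_\beta|$.

**Lemma 1.** *If $C_0$ is large enough then, given the past, an experiment finishes and is inaccurate with probability at most $T^{-4}$. For bounded $r$, a probe loses at most $C\ell/r^2$, and a watch of product $i$ at $b$ loses at most $C\ell\|\theta_i-b\|^2/r^2$.*

*Proof.* The loss bounds follow from (2). For accuracy, condition also on the arrivals. A finished experiment has $N$ i.i.d. observations, with $\ell/r^2\le N\le T$. Put
$$Z_\phi=(y-\mu(\phi'u))^2-(y-\mu(\theta_i'u))^2,\qquad \Lambda(\phi)=\mathbb E(\mu(\phi'u)-\mu(\theta_i'u))^2.$$
Then $|Z_\phi|\le1$, $\mathbb EZ_\phi=\Lambda(\phi)$ and $\mathbb EZ_\phi^2\le4\Lambda(\phi)$. Apply Bernstein's inequality on a $1/T$-net of $\Theta$ and extend by Lipschitz continuity. With probability at least $1-T^{-4}$, the sample mean of $Z_\phi$ is at least $\Lambda(\phi)/2-C\log T/N$ for every $\phi\in\Theta$.

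The sample mean at $\hat\theta$ is nonpositive, so $\Lambda(\hat\theta)\le Cr^2/C_0$, with $C$ independent of $C_0$. For a watch, $\Lambda(\phi)\ge c\|\phi-\theta_i\|_b^2$. For a probe, $\mathbb E[uu']$ is positive definite, so $\Lambda(\phi)\ge c\|\phi-\theta_i\|^2$. $\square$

## EC.2. Proof of Theorem 1

Let $\phi^\circ$ be the center of the ball in Assumption B. Fix $r_0\in(0,1]$ such that this ball contains every point within $(d+3)r_0$ of $\phi^\circ$. For each $\phi$ in the ball, choose a unit vector $e(\phi)$ with $\|e(\phi)\|_\phi=0$.

A *block family* is specified by a shift $\epsilon\le r_0$ and base points $\phi_1,\dots,\phi_M$ within $(d+2)r_0$ of $\phi^\circ$, where $M\le n$. Split the products into $M$ blocks of size at least $n/(2M)$. In the instance indexed by $\omega\in\{0,1\}^M$, every product of block $k$ has parameter $\phi_k+\omega_k\epsilon\,e(\phi_k)$. By Lemma 2 below, every policy has regret at least
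$$c\min\{M/\epsilon^2,\ \epsilon^2T\}\tag{6}$$
on some instance of the family. We construct one family for each of the two summands of $\Phi$.

The informed policies below start at most $2T$ experiments. By Lemma 1, inaccurate experiments add $O(1)$ to their regret, so we analyze them assuming accuracy.

**The term $nK$.** Take $M=n$, all $\phi_k=\phi^\circ$, and $\epsilon=r_0/\sqrt K$. Each instance has at most two distinct parameters. Since $K^2\le T/n$, the bound (6) is at least $cnK$. The informed seller identifies each product by a probe with precision $\epsilon/3$, so $V\le CnK\ell$.

**The second term.** For a small constant $c_*\le r_0/10$, set
$$M=\min\Big\{m,\ \big\lfloor K^{\frac{2(d+2)}{d+5}}T^{\frac{d+1}{d+5}}\big\rfloor\Big\},\qquad \epsilon=c_*(M/T)^{1/4}.$$
Then $\epsilon\le c_*(n/T)^{1/4}\le c_*/\sqrt K$. Let $J=\lceil\sqrt K/\epsilon\rceil$ and $L=\lceil\sqrt K\rceil$, and consider the lattice points
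$$\phi^\circ+r_0\,(\mathbf j/J,\ l/L),\qquad \mathbf j\in\{0,\dots,J-1\}^{d+1},\quad l\in\{0,\dots,L-1\}.$$
Points with the same $l$ form a *layer*. The number of points is at least $K^{(d+2)/2}(T/M)^{(d+1)/4}\ge M$. Choose $M$ distinct points as base points. Each instance then has at most $m$ distinct parameters, and (6) is at least
$$c\sqrt{MT}\ \ge\ c'\min\Big\{\sqrt{mT},\ K^{\frac{d+2}{d+5}}T^{\frac{d+3}{d+5}}\Big\}.$$

It remains to bound $V$. The informed seller treats each product separately. Let $\theta$ be its parameter and $\phi$ its base point.

First probe with precision $r_0/(10\sqrt K)$, at cost $CK\ell$. The estimate is within $r_0/(5\sqrt K)$ of $\phi$, and layers are at least $r_0/(2\sqrt K)$ apart. This identifies the layer of $\phi$.

Next suppose we hold a lattice point $b$ of this layer with $\|b-\phi\|\le\delta$. Initially any point of the layer will do, with $\delta=r_0\sqrt{d+1}$. Watch at $b$ with precision $c_*\delta$, and let $b^+$ minimize $\|\hat\theta-b^+\|_b$ over the layer. By (3), $\|e(\phi)\|_b\le C\delta$, so
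$$\|b^+-\phi\|_b\le2\|\hat\theta-\phi\|_b\le2(c_*\delta+C\epsilon\delta)\le Cc_*\delta.$$
The last coordinate of $b^+-\phi$ is zero, so $\|b^+-\phi\|\le C\|b^+-\phi\|_b$. These constants do not depend on $c_*$. For $c_*$ small we therefore have $\|b^+-\phi\|\le\delta/2$.

Repeat this halving step until $\delta<r_0/J$, which forces $b=\phi$. This takes $O(\log T)$ steps. Each has $\delta\ge r_0/J\ge r_0\epsilon/(2\sqrt K)$ and so costs at most $C\ell(\delta+\epsilon)^2/\delta^2\le CK\ell$. The seller's list has exactly one parameter value with base point $\phi$, so the product is priced optimally from then on. Hence $V\le CnK\log^2T$.

The family corresponding to the larger summand proves the theorem. $\square$

The claim in Remark 4 follows from the same halving step, with $\epsilon=0$, the list itself as the layer, and initial $\delta=\operatorname{diam}\Theta$. Each step costs $C\ell$. The steps grow geometrically in length, so only $O(\log T)$ of them begin for each product.

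**Lemma 2.** *In a block family, the regret of any policy, averaged over $\omega$, is at least* (6).

*Proof.* Fix $k$ and all bits except $\omega_k$. Let $\mathbb P_0,\mathbb P_1$ be the two laws of the history, including the policy's randomization. Let $R_0,R_1$ be the corresponding regrets on block $k$, and write $e=e(\phi_k)$.

Almost surely $e'(x,p)=e_\beta\,(p-p_{\phi_k}(x))$. The chain rule, (4) and (2) give $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\epsilon^2R_0$. By Pinsker's inequality, either $R_0\ge c/\epsilon^2$ or the total variation distance is at most $1/2$.

In the second case, the two laws of the history before any period $t$ have a common part of mass at least $1/2$. The arrival and covariates of period $t$ are independent of that history, and block $k$ is viewed with probability at least $1/(2M)$. By (2), the two losses of any price sum to at least $c(p_{\phi_k}(x_t)-p_{\phi_k+\epsilon e}(x_t))^2$. By (5), $D(\phi_k,\phi_k+\epsilon e)\ge c\epsilon$. Hence $R_0+R_1\ge c\epsilon^2T/M$.

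In both cases $R_0+R_1\ge c\min\{\epsilon^{-2},\epsilon^2T/M\}$. Average over the other bits and sum over $k$. $\square$

## EC.3. Proof of Theorem 2

Fix $\boldsymbol\theta$ and write $m=m(\boldsymbol\theta)$ and $K=K(\boldsymbol\theta)$. An *accident* is any of the following events.

- A round ends with one of its experiments unfinished.
- An experiment finishes and is inaccurate.
- In an audit, more than a fraction $\eta^2/(2\delta^2)$ of the pool has $\|\theta_j-b^+\|>5\delta$, but the sample at scale $\delta$ contains no such product.

A product receives $8\ell\tau$ views per round in expectation and needs at most $4\ell\tau$. By Chernoff's bound, Lemma 1 and the sample size, the three events have conditional probabilities at most $e^{-\ell\tau}$, $T^{-4}$ and $e^{-\ell/2}$. There are at most $nT$ opportunities for each. For $C_0\geq 8$, an accident thus occurs with probability at most $3/T^2$, and losses after it contribute $O(1)$. From now on, all quantities count only what happens before the first accident.

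Fix an epoch with budget $\tau$. Let $X$ be the loss incurred in its experiments, and let $Y=\tau\sum_i\|\theta_i-b_i\|^2$, summed over its retired products. Let $n_s$ be the number of products placed at level $s$, and put $K_s=K+n_s/(ns^2)$. At stage $(s,\epsilon)$ define
$$w(G)=\min\{|G|\tau\epsilon^2,\ a(G)\},\qquad W=n_ss^{-2}+\sum_Gw(G),$$
where the sum is over the groups present at the start of the stage.

By Lemma 4, the stage adds at most $C\ell^3W$ to $X$ and at most $C\ell W$ to $Y$. By Lemma 7,
$$W\le C\ell\,\Phi(m,K_s)\le C\ell\,(K_s/K)\,\Phi(m,K).$$
By Lemma 6, $\mathbb EK_s\le C\ell^2K$. Summing over at most $\ell^2$ possible stages gives
$$\mathbb EX\le C\ell^8\Phi(m,K),\qquad \mathbb EY\le C\ell^6\Phi(m,K).$$

The next epoch lasts at most $16n\ell^4\tau$ periods. By (2), its expected loss outside experiments is at most $C\ell^4\,\mathbb EY$. The first epoch loses at most $Cn\ell^4$, and there are at most $\ell$ epochs. The regret is therefore at most $C\ell^{11}\Phi(m,K)$. $\square$

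We now establish the lemmas. At stage $(s,\epsilon)$, call $i\in G$ a *core* member if $\|\theta_i-b_G\|\le5\epsilon$.

**Lemma 3.** *Every group $G$ at stage $(s,\epsilon)$ has the following properties.*

*(a) For $i,j\in G$, we have $\|\theta_i-b_G\|\le16s$ and $\|\theta_i-\theta_j\|_{b_G}\le C\epsilon s$.*

*(b) At least half of its members are core, and $\sum_{i\in G}\|\theta_i-b_G\|^2\le C\ell|G|\epsilon^2$.*

*(c) Its members fall into at most $C$ pools in Step 2.*

*Proof.* (a) A product starts within $2s$ of its center. Its center then moves by at most $7(s+s/2+\cdots)=14s$ in total. The second bound is trivial when $\epsilon=s$, since the groups are singletons. Otherwise $G$ was a pool at the previous stage, with a center $b$ satisfying $\|b-b_G\|\le14\epsilon$. Equal signatures and accurate watches give $\|\theta_i-\theta_j\|_b\le2(2+\sqrt{d+2})\epsilon s$. Now apply (3) with $\|\theta_i-\theta_j\|\le32s$.

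(b) For each $\delta\in\{\epsilon,2\epsilon,4\epsilon,\dots,s\}$, at most $|G|\epsilon^2/(2\delta^2)$ members are farther than $5\delta$ from $b_G$. This is clear when $\epsilon=s$. Otherwise $G$ passed its audit, so every product sampled at scale $\delta$ is within $5\delta$ of $b_G$, and the claim holds because there was no accident. The case $\delta=\epsilon$ gives the first assertion. For the second, part (a) implies
$$\|\theta_i-b_G\|^2\le25\epsilon^2+256\sum_\delta\delta^2\,\mathbf 1\{\|\theta_i-b_G\|>5\delta\},$$
and we sum over $i\in G$.

(c) By (a) and accuracy, the vectors $\Sigma_{b_G}^{1/2}\hat\theta$ of the members form a set of diameter at most $C\epsilon s$. Such a set meets a bounded number of cubes. $\square$

**Lemma 4.** *A stage adds at most $C\ell^3W$ to $X$ and at most $C\ell W$ to $Y$. Here Step 0 is counted in the first stage of its level.*

*Proof.* A retired group satisfies $|G|\tau\epsilon^2\le|G|s^{-2}+w(G)$, so Lemma 3(b) gives the bound for $Y$.

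Step 0 costs at most $C\ell n_ss^{-2}$. A surviving group has $w(G)=a(G)$. By Lemmas 1 and 3(b), its watches in Step 2 cost at most $C\ell^2|G|s^{-2}$.

If the group is transparent, its watches in Step 3 cost at most $C\ell^2|G|\sigma(b_G)^{-2}=C\ell^2w(G)$. By the definition of $\sigma$, their estimates have Euclidean error at most $\eta$. They are therefore as accurate as the probes they replace.

The probes of one pool cost at most
$$C\ell\eta^{-2}+\sum_\delta\frac{\ell\delta^2}{\eta^2}\cdot\frac{C\ell}{\delta^2}\le C\ell^3\epsilon^{-2}.$$
A pool needs probes only if it meets a surviving group that is not transparent. Such a group has $w(G)=\epsilon^{-2}$ and meets at most $C$ pools. $\square$

The next lemma is the only place where the benchmark enters. Fix a policy $\pi^*$ whose regret, averaged over relabelings of $\boldsymbol\theta$, is at most $V(\boldsymbol\theta)+n$. Under a uniform relabeling, let $\rho_i$ be one plus the expected loss of $\pi^*$ on the product that receives the $i$th entry of the list. The $\rho_i$ are deterministic numbers used only in the analysis, and
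$$1\le\rho_i\le CT,\qquad\sum_i\rho_i\le2nK.\tag{7}$$

**Lemma 5.** *There are constants $c_1,C_1>0$ such that $\rho_i\|\theta_i-\theta_j\|^2\le c_1$ implies*
$$\|\theta_i-\theta_j\|^2\le C_1(\rho_i+\rho_j)\Big(\|\theta_i-\theta_j\|_{\theta_i}^2+\frac nT\Big).$$

*Proof.* Assume $i\ne j$, and put $v=\theta_j-\theta_i$ and $g=\|v\|_{\theta_i}$. Draw a uniform relabeling $\nu$, and let $A$ and $B$ be the products that receive entries $i$ and $j$. Let $\mathbb P$ be the joint law of $\nu$ and the history of $\pi^*$. Let $\mathbb Q$ be this law when the parameters of $A$ and $B$ are exchanged. The actual assignment is uniform under both laws.

For $F\in\{A,B\}$, define
$$S_F(t)=\sum_{k\le t:\ i_k=F}(p_k-p_{\theta_i}(x_k))^2.$$
Let $\tilde S_B$ be the sum for $B$ with $\theta_j$ in place of $\theta_i$. By (2) and Markov's inequality, there is a constant $C_2$ such that, with $h=C_2\rho_i$,
$$\mathbb P(S_A(T)>h)\le0.1,\qquad \mathbb Q(S_B(T)>h)\le0.1,\qquad \mathbb P(\tilde S_B(T)>C_2\rho_j)\le0.1.\tag{8}$$

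Let $t_0=\lfloor c_2n/(g^2+n/T)\rfloor$ for a constant $c_2\le1$, so that $t_0\le T$. Let $\zeta$ be the first time $t\le t_0$ at which $\max\{S_A(t),S_B(t)\}>h$, and let $\zeta=t_0$ if there is none. We have $S_A(\zeta)+S_B(\zeta)\le2h+\overline p^2$, and
$$(v'u_t)^2\le2\big(v'(x_t,p_{\theta_i}(x_t))\big)^2+2\|v\|^2(p_t-p_{\theta_i}(x_t))^2.$$
Only views of $A$ or $B$ distinguish the two laws. By (4) and the chain rule, the divergence between the laws stopped at $\zeta$ is at most
$$C\big(t_0g^2/n+\|v\|^2(2h+\overline p^2)\big)\le C(c_2+c_1).$$
Choose $c_1$ and $c_2$ so that, by Pinsker's inequality, their total variation distance is at most $0.1$. The middle bound in (8) then gives $\mathbb P(S_B(\zeta)>h)\le0.2$.

Combine this with the other two bounds in (8). With $\mathbb P$-probability at least $0.6$, we have $\zeta=t_0$, $S_B(t_0)\le h$ and $\tilde S_B(t_0)\le C_2\rho_j$. On that event,
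$$Z:=\sum_{t\le t_0:\ i_t=B}(p_{\theta_i}(x_t)-p_{\theta_j}(x_t))^2\le2C_2(\rho_i+\rho_j).$$

The variable $Z$ is a sum of $t_0$ i.i.d. terms in $[0,\overline p^2]$, and $\mathbb EZ=t_0D(\theta_i,\theta_j)^2/n$. If $\mathbb EZ\ge8\overline p^2$, Chebyshev's inequality gives $Z\ge\mathbb EZ/2$ with probability at least $1/2$. Therefore $\mathbb EZ\le\max\{8\overline p^2,\,4C_2(\rho_i+\rho_j)\}$.

Since $D\le\overline p$, it follows that $(t_0+1)D(\theta_i,\theta_j)^2/n\le C(\rho_i+\rho_j)$. By the choice of $t_0$,
$$D(\theta_i,\theta_j)^2\le C(\rho_i+\rho_j)(g^2+n/T).$$
Inequality (5) completes the proof. $\square$

The *representative* of a group $G$ is a core member with the smallest $\rho_i$. Denote this value by $\rho_G$. By Lemma 3(b) and (7), the groups at any stage satisfy
$$\sum_G|G|\rho_G\le4nK.\tag{9}$$

**Lemma 6.** *For every level $s$, $\mathbb E\,n_s\le C\ell^2s^2nK$.*

*Proof.* The case $s=1$ is trivial. It suffices to show that each stage $(s,\epsilon)$ sends at most $C\ell s^2nK$ products to level $s/2$ in expectation.

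Condition on an accident-free history through Step 2, and consider a pool $P$ with center $b$. Among the groups that meet $P$, choose $G$ with the smallest $\rho_G$, and let $i$ be its representative. Let $f_P$ be the probability that $P$ fails its audit without an accident. We claim that
$$|P|f_P\le C\ell s^2\sum_{j\in P}(\rho_i+\rho_j).\tag{10}$$
If $\rho_i(32s)^2>c_1$, this follows from $f_P\le1$. So assume $\rho_i(32s)^2\le c_1$.

Let $j\in P$. By Lemma 3(a), $\|\theta_j-\theta_i\|\le32s$. Compare $j$ with a product in $G\cap P$ using their common signature, and compare that product with $i$ using Lemma 3(a). This gives $\|\theta_j-\theta_i\|_b\le C\epsilon s$. Since $i$ is core, (3) gives $\|\theta_j-\theta_i\|_{\theta_i}\le C\epsilon s$. Also $n/T\le1/\tau<\epsilon^2s^2$, because $G$ survived Step 1. Lemma 5 now yields
$$\Delta:=\frac1{|P|}\sum_{j\in P}\|\theta_j-\theta_i\|^2\le\frac{C\epsilon^2s^2}{|P|}\sum_{j\in P}(\rho_i+\rho_j).$$

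Let $j_0$ be the anchor. With accurate estimates, $\|b^+-\theta_{j_0}\|\le2\eta=\epsilon$. The condition $\|b^+-b\|\le7\epsilon$ can then fail only if $\|\theta_{j_0}-\theta_i\|>\epsilon$. A product $j$ sampled at scale $\delta$ can cause failure only if $\|\theta_j-\theta_{j_0}\|>4\delta-\delta-2\eta\ge\delta$.

For every $y\geq0$ we have $\sum_\delta\delta^2\mathbf 1\{y>\delta\}\le\frac43y^2$. For independent uniform $j,j_0\in P$ we have $\mathbb E\|\theta_j-\theta_{j_0}\|^2\le4\Delta$. Markov's inequality and a union bound therefore give
$$f_P\le\frac{\Delta}{\epsilon^2}+\sum_\delta\frac{\ell\delta^2}{\eta^2}\,\mathbb P\big(\|\theta_j-\theta_{j_0}\|>\delta\big)\le\frac{C\ell\Delta}{\epsilon^2}.$$
This proves (10).

By the choice of $G$, each $j\in P$ belongs to a group $G_j$ with $\rho_i\le\rho_{G_j}$. Summing (10) over the pools and using (7) and (9) gives the required bound. $\square$

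**Lemma 7.** *At every stage, $W\le C\ell\,\Phi(m,K_s)$.*

*Proof.* We have $n_ss^{-2}\le nK_s$. If $\epsilon=s$, there are $n_s$ groups and each has $w(G)\le s^{-2}$, so we are done. Assume $\epsilon<s$.

Call a set of parameters *thin* if any two of its points $\theta,\phi$ satisfy
$$\|\theta-\phi\|\le C_4\epsilon,\qquad \|\theta-\phi\|_\theta\le C_4\epsilon s.$$
The constant $C_4$ is fixed in part (iv) below.

*(i) At most $C$ groups have their representative's parameter in a given thin set.* Fix a point $\theta$ of the set. Distinct groups came from pools with distinct signatures at the previous stage. Suppose a representative has parameter $\phi$ in the set, and let $b\in\Theta_{2\epsilon}$ be the center in its signature. Then $\|b-\phi\|\le14\epsilon+5\epsilon$, so $\|b-\theta\|\le C\epsilon$. This leaves at most $C$ choices of $b$. For each choice, (3) gives $\|\phi-\theta\|_b\le C\epsilon s+C\epsilon^2\le C\epsilon s$. Since the watch was accurate, this leaves at most $C$ choices of the cube.

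*(ii) The bound in terms of $m$.* A single point is thin, so there are at most $Cm$ groups. Moreover $w(G)\le\min\{|G|\tau\epsilon^2,\epsilon^{-2}\}\le\sqrt{|G|\tau}$. The Cauchy–Schwarz inequality gives
$$\sum_Gw(G)\le C\sqrt{mn\tau}\le C\sqrt{mT}.$$

*(iii) Classes of groups.* Assign $G$ to class $\kappa$, where $\kappa$ is the smallest of $s^{-2},2s^{-2},4s^{-2},\dots$ that is at least $\rho_G$. By (7) there are at most $C\ell$ classes. Fix a class, and let $N$ be the total size of its groups. If $\kappa=s^{-2}$, then $\kappa N\le n_ss^{-2}$. Otherwise $\kappa<2\rho_G$ for every group in the class, and (9) applies. In either case,
$$\kappa N\le8nK_s.\tag{11}$$

Let $c_3$ be the small constant chosen in part (iv), and let $C_3\ge1$ be large in terms of $c_3$. By (11), the groups with $w(G)\le C_3\kappa|G|$ contribute at most $CnK_s$. Call the other groups of the class *costly*. For a costly group, each of $\tau\epsilon^2$, $\epsilon^{-2}$ and $\sigma(b_G)^{-2}$ exceeds $C_3\kappa$. If one exists, we thus have $\kappa n/T\le\epsilon^2$. Its representative $i$ satisfies
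$$\rho_i\le\kappa,\qquad\sigma(\theta_i)\le\sigma(b_G)+C\epsilon\le c_3/\sqrt\kappa.$$

*(iv) The parameters of the representatives of costly groups are covered by $C\kappa^{(d+2)/2}\epsilon^{-(d+1)}$ thin sets.* Partition these parameters into at most $C\kappa^{(d+2)/2}$ nonempty cells of diameter at most $c_3/\sqrt\kappa$. By the bound on $\sigma$ and by (3), each cell has a unit vector $e$ such that $\|e\|_\theta\le Cc_3/\sqrt\kappa$ for all $\theta$ in the cell. Split the cell into at most $C\epsilon^{-(d+1)}$ parts whose projections onto $e^\perp$ have diameter at most $\epsilon/\sqrt\kappa$.

Let $\theta_i,\theta_j$ lie in one part, and put $v=\theta_j-\theta_i$. Decomposing $v$ along $e$ and $e^\perp$ gives
$$\|v\|_{\theta_i}\le C(\epsilon+c_3\|v\|)/\sqrt\kappa.$$
Since $\rho_i\|v\|^2\le c_3^2$, Lemma 5 applies when $c_3^2\le c_1$. Together with $\kappa n/T\le\epsilon^2$, it yields $\|v\|\le C'(\epsilon+c_3\|v\|)$, where $C'$ does not depend on $c_3$.

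Choose $c_3=\min\{1,\sqrt{c_1},1/(2C')\}$. Then $\|v\|\le2C'\epsilon$ and $\|v\|_{\theta_i}\le C\epsilon/\sqrt\kappa\le C\epsilon s$. So every part is thin for a suitable constant $C_4$.

*(v) The bound in terms of $K_s$.* By (i) and (iv), and since $w(G)\le\min\{\epsilon^{-2},|G|\tau\epsilon^2\}$, the costly groups of the class contribute at most
$$\min\big\{C\kappa^{(d+2)/2}\epsilon^{-(d+3)},\ N\tau\epsilon^2\big\}.$$
Bound this minimum by the geometric mean with weights $\frac2{d+5}$ and $\frac{d+3}{d+5}$. The powers of $\epsilon$ cancel and leave
$$C(\kappa N)^{\frac{d+2}{d+5}}N^{\frac1{d+5}}\tau^{\frac{d+3}{d+5}}\le CK_s^{\frac{d+2}{d+5}}T^{\frac{d+3}{d+5}},$$
where we used (11), $N\le n$ and $n\tau\le T$. Summing over the classes gives
$$\sum_Gw(G)\le C\ell\Big(nK_s+K_s^{\frac{d+2}{d+5}}T^{\frac{d+3}{d+5}}\Big).$$
Together with (ii), this proves the lemma. $\square$
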